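# Transformed Density Rejection with Inflection Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Botts, Hörmann and Leydold constructed hat and squeeze functions on an interval in which a transformed density has at most one inflection point of unknown position. We extend their theorem to every dimension $d$ and remove its differentiability assumptions. The domain is a finite union of boxes. On an enlargement of each box, the density must be positive and continuous, and its transform may have at most one inflection point on every axis-parallel line. Hat and squeeze are then computed from density values alone. For $d\ge2$, two inflection points per line cannot be admitted, in either order of convexity. For the logarithmic transformation and fixed $d$, we determine the worst-case order of the number of evaluations needed to reach a ratio $1+\varepsilon$ between the volumes below hat and squeeze. It is $\varepsilon^{-d/2}$ for Lipschitz log-densities. If only the oscillation of the log-density is bounded, it is $\varepsilon^{-1/2}$ for $d=1$, $\varepsilon^{-1}\log(1/\varepsilon)$ for $d=2$, and $\varepsilon^{-(d-1)}$ for $d\ge3$. One algorithm attains these orders, and the optimal order for every Hölder exponent in between.

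**Keywords** Random vector generation · transformed density rejection · inflection points · optimal adaptive partitions

**Mathematics Subject Classification** 65C10 · 65C05 · 41A25

## 1 Introduction

Rejection sampling from a density $f$ rests on two bounds $s\le f\le h$, called squeeze and hat. One draws $X$ with density proportional to $h$ and an independent uniform number $U$, and accepts $X$ if $Uh(X)\le f(X)$. The evaluation of $f$ is skipped when $Uh(X)\le s(X)$. The quality of the bounds is measured by

$$\rho=\int h\Big/\int s .$$

On average, one variate costs at most $\rho$ trials and at most $\rho-1$ evaluations of $f$. An automatic method therefore has to find valid bounds with $\rho$ close to 1 from little information about $f$.

For univariate log-concave densities, automatic methods go back to Devroye (1984) and Gilks and Wild (1992). Gilks (1992) avoided derivatives by extrapolating secants. Hörmann (1995) replaced the logarithm by other increasing transformations $T$, and Evans and Swartz (1998) allowed $T\circ f$ to have inflection points at known positions. Botts et al (2013, Theorem 1) proved that these positions are not needed: on an interval with at most one inflection point, a hat and a squeeze can be found among the secant and the two end tangents. Their algorithm uses two derivatives, and Hörmann and Leydold (2022) reduced this to one. Both methods are univariate.

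In several variables, the generators of Leydold (1998) and Hörmann (2000) assume log-concavity. Other methods need a formula that can be evaluated in interval arithmetic (Sainudiin and York 2006), or a known Hölder constant (Achddou et al 2019). Tolerating inflection points matters more here than on the line. They now form surfaces, which are usually curved and cannot be placed on the faces of finitely many boxes even when their position is known.

In this paper we extend the theorem of Botts et al to boxes in $\mathbb R^d$. We assume that $f$ is positive and continuous on an enlarged box, and that $T\circ f$ has at most one inflection point on each axis-parallel line in it. Theorem 1 then gives explicit bounds from $4^d$ values of $f$, and Theorem 2 shows that the hypothesis cannot be relaxed to two inflection points. For $T=\log$ and fixed $d$, Theorems 3 and 4 show that adaptive bisection has a setup cost of optimal worst-case order, including logarithmic factors, for every Hölder exponent in $[0,1]$. Guaranteed error bounds of a related kind are known for univariate convex functions (Rote 1992) and monotone functions (Gaillard et al 2023), and for the integration of multivariate convex functions (Katscher et al 1996). We know of no earlier multivariate result for the class considered here.

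Section 2 develops the method and contains the proofs. Section 3 states the algorithm, and Section 4 gives examples.

## 2 The Proposed Method

We list the assumptions in Section 2.1 and treat a single box in Section 2.2. Section 2.3 analyzes the refinement of a partition, and Section 2.4 concerns the choice of the initial one.

### 2.1 Conditions

A *box* is a set $I=\prod_{i=1}^d[a_i,a_i+\delta_i]$ with all $\delta_i>0$. Its *enlargement* is $I^*=\prod_{i=1}^d[a_i-\delta_i,a_i+2\delta_i]$. We sample from a domain $D$ that is a union of finitely many non-overlapping *starting boxes*, and the integrals in $\rho$ are taken over $D$. The density need not be normalized. We write $g=T\circ f$, where $T$ is continuous and strictly increasing, and require the following for each starting box $Q$.

**Condition 1** The function $f$ is defined, positive and continuous on $Q^*$.

**Condition 2** On every axis-parallel segment in $Q^*$, the function $g$ is concave up to some point and convex after it, or convex up to some point and concave after it. Either part may be a single point.

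Both the position of the inflection point and the order of the two parts are unknown, and both may change from line to line. Kinks, linear pieces and infinite slopes are allowed. The margin needed around $D$ can be made as thin as desired by using small starting boxes.

### 2.2 Constructing the hat and squeeze functions

We start with a secant version of the univariate argument of Botts et al (2013). Extrapolated secants take the place of tangents, as in Gilks (1992).

**Lemma 1** *Let $z_0<z_1<z_2<z_3$ and $z_0\le y\le y'\le z_3$. Let $u$ be continuous on $[z_0,z_3]$, concave on $[z_0,y]$, convex on $[y,y']$, and concave on $[y',z_3]$. Denote by $L_j$ the secant line of $u$ through $z_j$ and $z_{j+1}$. Then*

$$u\le\max\{L_0,L_1,L_2\}\quad\text{on }[z_1,z_2].$$

*Here $L_0$ may be omitted if $y=z_0$, and $L_2$ may be omitted if $y'=z_3$.*

*Proof* Let $z_1<x<z_2$. If $x\le y$, concavity gives $u(x)\le L_0(x)$. If $x\ge y'$, it gives $u(x)\le L_2(x)$.

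Now let $y<x<y'$, and suppose that $u(x)$ exceeds the stated bound. Let $K_1$ be the secant through $z_1$ and $x$, and $K_2$ the secant through $x$ and $z_2$. As $u(x)>L_1(x)$, the slope of $K_1$ is larger than that of $K_2$.

Put $a=\max\{y,z_1\}$ and $b=\min\{y',z_2\}$. If $a=z_1$, then $u(a)=K_1(a)$. Otherwise $u(a)\le L_0(a)\le K_1(a)$, by concavity and because $u(x)>L_0(x)$. In the same way $u(b)\le K_2(b)$. Hence the difference quotient of $u$ over $[a,x]$ is larger than that over $[x,b]$. This contradicts convexity on $[a,b]$. □

If $u$ has at most one inflection point in the sense of Condition 2, the lemma applies to both $u$ and $-u$. Thus

$$\min_j L_j\le u\le\max_j L_j\quad\text{on }[z_1,z_2].\tag{1}$$

*Remark 1* Let $u$ be concave and then convex. The last sentence of the lemma gives $\min\{L_1,L_2\}\le u\le\max\{L_0,L_1\}$. As $z_1\downarrow z_0$ and $z_2\uparrow z_3$, the three lines tend to the left tangent, the secant and the right tangent. This yields cases (Ia), (IIa) and (IIIa) in Theorem 1 of Botts et al. Cases (Ib)–(IIIb) follow by changing the sign of $u$.

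A literal extension of that theorem to boxes is false. For every real $K$, the function $Kx_1(1-x_1)x_2(1-x_2)$ satisfies Condition 2, and its values and gradients vanish at all corners of $[0,1]^2$. So the tangent planes at the corners give no bound.

We use values outside the box instead. The *stencil* of $I$ consists of the $4^d$ points with coordinates $a_i+j\delta_i$, $j\in\{-1,0,1,2\}$. Let

$$M_I=\max\big|g(x-\delta_ie_i)-2g(x)+g(x+\delta_ie_i)\big|,$$

where $e_i$ is the $i$th unit vector and the maximum runs over all $i$ and all such triples in the stencil. The multilinear interpolant of $g$ at the $2^d$ corners $v$ of $I$ is

$$p_I(x)=\sum_v\lambda_v(x)g(v),\qquad \lambda_v(x)=\prod_{i=1}^d\Big(1-\frac{|x_i-v_i|}{\delta_i}\Big).$$

On $I$ the weights $\lambda_v$ are nonnegative and sum to 1.

**Theorem 1** *Let Conditions 1 and 2 hold on $I^*$, and put $\gamma_d=(3^d-1)/2$. Then*

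$$p_I(x)-\gamma_dM_I\le g(x)\le p_I(x)+\gamma_dM_I\qquad\text{for all }x\in I.$$

For $d\ge2$, the axis-parallel lines through $x$ will usually contain no stencil point. The proof therefore has to carry an upper and a lower bound together from one coordinate to the next.

*Proof* We use induction on $d$, starting from the trivial case $d=0$ with $\gamma_0=0$. Write $x=(x',a_d+t\delta_d)$ with $0\le t\le1$, and put $z_j=a_d+(j-1)\delta_d$ for $j=0,\dots,3$. Let $y_j=g(x',z_j)$, and let $q_j$ be the value at $x'$ of the multilinear interpolant of $g(\cdot,z_j)$. The induction hypothesis gives

$$|y_j-q_j|\le\gamma_{d-1}M_I .$$

By (1), $g(x)$ lies between the smallest and the largest of

$$(1+t)y_1-ty_0,\qquad (1-t)y_1+ty_2,\qquad (2-t)y_2-(1-t)y_3 .$$

In each expression the absolute values of the coefficients sum to at most 3. Replacing all $y_j$ by $q_j$ thus changes it by at most $3\gamma_{d-1}M_I$. After this replacement the three expressions equal

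$$p_I(x)-t(q_0-2q_1+q_2),\qquad p_I(x),\qquad p_I(x)-(1-t)(q_1-2q_2+q_3).$$

The two second differences of the $q_j$ are convex combinations of second differences of $g$ on the stencil. Their absolute values are therefore at most $M_I$. Hence $|g(x)-p_I(x)|\le(3\gamma_{d-1}+1)M_I=\gamma_dM_I$. □

From now on $T=\log$. On $I$ we define

$$h(x)=\exp(\gamma_dM_I)\sum_v\lambda_v(x)f(v),\qquad s(x)=\exp\big(p_I(x)-\gamma_dM_I\big).\tag{2}$$

Theorem 1 and the convexity of the exponential function give $s\le f\le h$. The hat is a mixture of products of triangular densities and is easy to sample from. With $|I|$ denoting volume, put

$$A_I=|I|\exp(\gamma_dM_I)\,2^{-d}\sum_vf(v),\qquad B_I=|I|\exp\Big(2^{-d}\sum_vg(v)-\gamma_dM_I\Big).\tag{3}$$

Then $\int_Ih=A_I$, and Jensen's inequality gives $\int_Is\ge B_I$.

For the negative results, a *procedure* is a deterministic rule that inspects $f$ at finitely many adaptively chosen points and then returns its output. At each point it learns the value of $f$ and all derivatives that exist.

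**Theorem 2** *No procedure returns an integrable hat for every $f=\exp(g)$ satisfying Condition 1 if Condition 2 is relaxed in either of the following ways.*

*(a) Along the first coordinate, $g$ may also be convex, then concave, then convex.*

*(b) We have $d\ge2$, and along the first two coordinates $g$ may also be concave, then convex, then concave.*

Part (b) has no univariate counterpart, since Lemma 1 provides a hat for that pattern.

*Proof* Run the procedure on $g=0$. Choose an interior point $x^\circ$ of $D$ and $\eta>0$ such that every inspected point differs from $x^\circ$ by more than $\eta$ in each coordinate. Put $u=\eta-|x_1-x_1^\circ|$ and, for (b), $v=\eta-|x_2-x_2^\circ|$. Write $t_\pm=\max\{\pm t,0\}$.

For (a) let $G=u_+$, which has the required shape. For (b) let $G=uv-u_-v_-$. On a line with fixed $v\ge0$ we have $G=uv$, which is concave in $x_1$. On a line with fixed $v<0$ we have $G=vu_+$, which is concave, then convex, then concave. The same holds with the two coordinates exchanged.

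In both cases $G$ is constant in the remaining directions, vanishes near every inspected point, and is positive near $x^\circ$. The procedure returns the same hat for all $g=KG$ with $K>0$. This hat must be infinite near $x^\circ$. □

### 2.3 Partitioning the domain

We refine the partition by the rule of derandomized adaptive rejection sampling (Leydold et al 2002). Let $A=\sum A_I$ and $B=\sum B_I$ over the current boxes, so that $\rho\le A/B$. While $A/B>1+\varepsilon$, every box for which $A_I-B_I$ is at least the average of these differences is split into $2^d$ congruent boxes. The enlargement of a new box lies in that of its parent, so Theorem 1 remains applicable.

For $0\le\alpha\le1$ and $\Lambda>0$, let $\mathcal F(\alpha,\Lambda)$ be the class of densities that satisfy Conditions 1 and 2 and

$$|g(x)-g(x')|\le\Lambda\|x-x'\|_\infty^\alpha\tag{4}$$

for distinct $x,x'$ in the enlargement of the same starting box. For $\alpha=0$ this only bounds the oscillation. Thus every density satisfying the two conditions belongs to some $\mathcal F(0,\Lambda)$. Define

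$$n_{d,\alpha}(\varepsilon)=\begin{cases}
\varepsilon^{-d/2}, & \alpha>1-2/d,\\
\varepsilon^{-1}\log(1/\varepsilon), & d=2,\ \alpha=0,\\
\varepsilon^{-d/2}\big(\log(1/\varepsilon)\big)^{1+d/2}, & d\ge3,\ \alpha=1-2/d,\\
\varepsilon^{-(d-1)/(1+\alpha)}, & \alpha<1-2/d.
\end{cases}\tag{5}$$

In this section $c$ and $C$ denote positive constants that depend only on $d$, $\alpha$, $\Lambda$ and the starting boxes. Their values may change from line to line.

**Theorem 3** *For $f\in\mathcal F(\alpha,\Lambda)$ and $0<\varepsilon\le1/2$, the refinement stops with $\rho\le1+\varepsilon$. The number of boxes and the number of evaluations of $f$ are at most $C\,n_{d,\alpha}(\varepsilon)$.*

The refinement uses neither $\alpha$ nor $\Lambda$. To prove the theorem we count the boxes that can be split. Let $\omega_I$ be the difference between the largest and the smallest value of $g$ at the corners of $I$, and put

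$$E_I=M_I+\omega_I^2 .$$

Below, the lengths $\delta$ and $\ell$ always range over $1,\frac12,\frac14,\dots$

**Lemma 2** *Let Conditions 1 and 2 and inequality (4) hold for $Q=[0,1]^d$. For $0<\tau\le1/2$, let $N(\tau)$ be the number of dyadic cubes $I\subseteq Q$, of all sizes, with $|I|E_I\ge\tau$. Then*

$$N(\tau)\le C\tau^{-p}\big(\log(1/\tau)\big)^q,$$

*where, in the four cases of (5) respectively,*

$$(p,q)=\Big(\frac d{d+2},0\Big),\quad\Big(\frac12,\frac12\Big),\quad\Big(\frac d{d+2},1\Big),\quad\Big(\frac{d-1}{d+\alpha},0\Big).$$

*Proof* A cube of side $\delta$ has $E_I\le C\delta^\alpha$ by (4). Hence every counted cube satisfies

$$\delta\ge\delta_*:=c\,\tau^{1/(d+\alpha)},$$

where we take $c\le1$. There are at most $C$ cubes with $\delta>1/8$, so we consider $\delta\le1/8$.

*Step 1: Shifting the grid.* For $x\in[-\frac12,\frac32]^d$ put

$$F_{\delta,i}(x)=|g(x-\delta e_i)-2g(x)+g(x+\delta e_i)|+|g(x+\delta e_i)-g(x)|^2 .$$

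Fix a cube $I$ of side $\delta$, and let $I^+$ be the concentric cube of side $7\delta$. For any $\xi\in[0,\delta)^d$, let $\Phi$ be the largest value of $F_{\delta,i}$ over all $i$ and all points of the grid $\xi+\delta\mathbb Z^d$ in $I^+$. We claim that

$$E_I\le C\Phi.\tag{6}$$

Let $P$ be the piecewise multilinear interpolant of $g$ on this grid. Every grid cell that meets $I^*$ has its enlargement in $I^+\subseteq Q^*$. Theorem 1 therefore gives $|g-P|\le\gamma_d\Phi$ on $I^*$.

Translation by $\delta e_i$ preserves the grid. So a first or second difference of $P$ with step $\delta e_i$ at $x$ is a convex combination of the same differences of $g$ at the corners of the cell containing $x$. Consequently

$$M_I\le(1+4\gamma_d)\Phi,\qquad\omega_I\le d\big(\Phi^{1/2}+2\gamma_d\Phi\big).$$

Since $\Phi\le C$, this proves (6).

Let $\Omega_{\delta,i}$ be the set where $F_{\delta,i}\ge c\tau\delta^{-d}$, with $c$ the reciprocal of the constant in (6). If $I$ is counted, then every shifted grid meets $I^+\cap\bigcup_i\Omega_{\delta,i}$. Integrating over $\xi$ shows that this set has volume at least $\delta^d$. Almost every point lies in at most $7^d$ of the cubes $I^+$ of a given size. Thus

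$$N(\tau)\le C+C\sum_{i=1}^d\ \sum_{\delta_*\le\delta\le1/8}\delta^{-d}|\Omega_{\delta,i}| .$$

By Fubini's theorem it suffices to bound, uniformly over all $i$ and all lines in direction $e_i$, the sum

$$\Sigma=\sum_{\delta_*\le\delta\le1/8}\delta^{-d}m_\delta,$$

where $m_\delta$ is the length of the intersection of the line with $\Omega_{\delta,i}$.

*Step 2: Curvature on one line.* Let $u$ be the restriction of $g$ to the line, defined on $[-1,2]$, and let $y$ separate its concave and convex parts. Let $r(t)$ be the distance from $t$ to $\{-1,y,2\}$. On $\{r>0\}$ define the measure

$$\mu(dt)=|u''|(dt)+u'(t)^2\,dt,$$

where $|u''|$ is the variation measure of the locally monotone function $u'$. Put

$$R_\ell=\{\ell\le r<2\ell\},\qquad R'_\ell=\{\ell/2\le r\le3\ell\},\qquad w_\ell=\ell\,\mu(R'_\ell).$$

The sets $R_\ell$ cover $\{r>0\}$, since $r\le3/2$. We show that

$$w_\ell\le C\ell^\alpha\qquad\text{and}\qquad\sum_\ell w_\ell\le C.\tag{7}$$

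The one-sided derivatives of $u$ at $t$ lie between the slopes of the secants from $t$ to $t\pm r(t)$. By (4), their absolute values are at most $\Lambda r(t)^{\alpha-1}$. The set $R'_\ell$ consists of at most four intervals, of total length at most $10\ell$, on each of which $u'$ is monotone. Hence $\mu(R'_\ell)\le C(\ell^{\alpha-1}+\ell^{2\alpha-1})$, which gives the first bound.

For the second bound, note that $\sum_\ell w_\ell\le4\int r\,d\mu$. If $[a,b]$ is the concave or the convex part, then

$$\int_{(a,b)}r\,d|u''|=\Big|u(a)-2u\Big(\frac{a+b}2\Big)+u(b)\Big|\le C .$$

Moreover $r|u'|\le C$, and $u$ has at most four monotone pieces. Thus $\int r\,u'^2\,dt\le C\int|u'|\,dt\le C$, and (7) follows.

*Step 3: Summing over the scales.* The points with $r<2\delta$ contribute at most $8\delta$ to $m_\delta$. Every other point $t$ lies in some $R_\ell$ with $\ell\ge2\delta$, and then $[t-\delta,t+\delta]\subseteq R'_\ell$.

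The absolute second difference at such a point equals $\int(\delta-|t'-t|)_+\,|u''|(dt')$. The squared first difference is at most $\delta\int_t^{t+\delta}u'^2$, by the Cauchy–Schwarz inequality. So $F_{\delta,i}\le\delta\,\mu([t-\delta,t+\delta])$ at this point, and the integral of $F_{\delta,i}$ over the part of $R_\ell$ where it is defined is at most $2\delta^2w_\ell/\ell$.

By Markov's inequality, $R_\ell$ contributes at most $C\min\{\ell,\ \delta^{d+2}w_\ell/(\ell\tau)\}$ to $m_\delta$. With $\theta=d/(d+2)$ we obtain

$$\begin{aligned}
\Sigma&\le C\sum_{\delta\ge\delta_*}\delta^{1-d}+C\sum_{\ell\ge\delta_*}\sum_\delta\min\Big\{\ell\delta^{-d},\frac{\delta^2w_\ell}{\ell\tau}\Big\}\\
&\le C\sum_{\delta\ge\delta_*}\delta^{1-d}+C\tau^{-\theta}\sum_{\ell\ge\delta_*}\ell^{1-2\theta}w_\ell^\theta .
\end{aligned}\tag{8}$$

For the second line, split the inner sum at $\delta^{d+2}=\ell^2\tau/w_\ell$ into two geometric series. Terms with $w_\ell=0$ vanish.

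Put $\beta=1-(2-\alpha)\theta$, which has the sign of $\alpha-(1-2/d)$. We have $\beta-\theta(d+\alpha)=1-d$, so $\delta^{1-d}\le C\tau^{-\theta}\delta^\beta$ for $\delta\ge\delta_*$. The first bound in (7) now gives

$$\Sigma\le C\tau^{-\theta}\sum_{\ell\ge\delta_*}\ell^\beta .$$

The last sum is at most $C$ if $\beta>0$, at most $C\log(1/\tau)$ if $\beta=0$, and at most $C\delta_*^\beta$ if $\beta<0$. In the last case $\tau^{-\theta}\delta_*^\beta\le C\tau^{-(d-1)/(d+\alpha)}$. This proves the first, third and fourth cases.

If $d=2$ and $\alpha=0$, we use the second bound in (7). Together with (8) and the Cauchy–Schwarz inequality it yields

$$\Sigma\le C\tau^{-1/2}\Big(1+\sum_{\ell\ge\delta_*}w_\ell^{1/2}\Big)\le C\tau^{-1/2}\big(\log(1/\tau)\big)^{1/2}.\qquad\square$$

*Proof of Theorem 3* Multiplying $f$ by a constant does not affect the refinement, so assume $\max_Df=1$. By (4) we have $M_I\le C$. Hence $A_I\le C|I|$ and $B\ge c$ at every stage.

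A random variable $Z$ with values in an interval of length $\omega$ satisfies $\mathbb E\exp(Z-\mathbb EZ)\le\exp(\omega^2/8)$ (Hoeffding 1963). Applied to the value of $g$ at a uniformly chosen corner, this gives $A_I/B_I\le\exp(2\gamma_dM_I+\omega_I^2/8)$. Therefore

$$A_I-B_I\le A_I\big(2\gamma_dM_I+\omega_I^2/8\big)\le C|I|E_I .$$

Suppose that there are $n$ boxes after some round. Each box split so far had $A_I-B_I\ge c\varepsilon/n$, and so $|I|E_I\ge c\varepsilon/n$. Apply Lemma 2 to each starting box after mapping it affinely onto the unit cube. Since one split adds $2^d-1$ boxes,

$$n\le C(n/\varepsilon)^p\big(\log(n/\varepsilon)\big)^q .$$

As $p<1$, this first implies $n\le C\varepsilon^{-C}$, and thus $\log(n/\varepsilon)\le C\log(1/\varepsilon)$. Substituting back gives

$$n\le C\varepsilon^{-p/(1-p)}\big(\log(1/\varepsilon)\big)^{q/(1-p)}=C\,n_{d,\alpha}(\varepsilon).$$

Every round increases $n$, so the refinement stops. At most $2n$ boxes are ever created, and each needs at most $4^d$ evaluations. □

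No other construction improves on this order, even with access to derivatives.

**Theorem 4** *Suppose that a procedure returns a hat and a squeeze with $\rho\le1+\varepsilon$ for every $f\in\mathcal F(\alpha,\Lambda)$. It may know $\alpha$ and $\Lambda$ and may return nonnegative measurable functions of any form. If $\varepsilon$ is sufficiently small, it inspects at least $c\,n_{d,\alpha}(\varepsilon)$ points for some $f$ in this class.*

We use the standard device of hiding bumps between the inspected points. Here they are placed in strips that approach the inflection surface.

*Proof* After rescaling the coordinates we may assume that $Q=[0,1]^d$ is a starting box. Fix a large integer $n$. Put

$$\sigma(x)=\frac{x_1+\dots+x_d}d-\frac12,\qquad\psi(t)=\min\{1,(1-t)_+^2\},$$

and define on all of $\mathbb R^d$

$$g_0(x)=\kappa\sum_{\ell\in\mathcal L}a_\ell\,\psi\big(\sigma(x)/\ell\big),$$

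where $\kappa>0$ is a small constant. The set $\mathcal L$ of dyadic lengths is chosen as follows.

- If $\alpha>1-2/d$, let $\mathcal L=\{1/4\}$.
- If $\alpha<1-2/d$, let $\mathcal L$ consist of the smallest $\ell\ge n^{-1/(d-1)}$.
- If $\alpha=1-2/d$, let $\mathcal L$ consist of all $\ell$ with $n^{-1/(2d-2)}\le\ell\le1/4$. Their number $L$ is of order $\log n$.

Set $a_\ell=\ell^\alpha$, except that $a_\ell=1/L$ when $d=2$ and $\alpha=0$.

We have $|\psi(t)-\psi(t')|\le\min\{1,2|t-t'|\}$. In every case

$$\sum_{\ell\in\mathcal L}a_\ell\min\{1,2t/\ell\}\le Ct^\alpha\qquad(t>0).$$

This is immediate for a single length and for $a_\ell=1/L$. In the remaining case $0<\alpha<1$, and the sum splits at $\ell=t$ into two geometric series. So $g_0$ satisfies (4) with constant $C\kappa$.

Along each axis-parallel line, $g_0$ is constant where $\sigma\le0$ and convex where $\sigma\ge0$. On the disjoint strips $S_\ell=\{x\in Q:\ell/2<\sigma(x)<\ell\}$, $\ell\in\mathcal L$, it satisfies

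$$\partial_i^2g_0\ge2\kappa a_\ell/(d\ell)^2 .\tag{9}$$

Assume that the procedure inspects at most $n$ points when applied to $\exp(g_0)$. Put $k=n$ if $\alpha\ne1-2/d$, and $k=\lceil2n/L\rceil$ otherwise. At least half of the strips contain at most $k$ inspected points, and we call these strips *sparse*. For large $n$ we also have $k\ge\ell^{1-d}$ for all $\ell\in\mathcal L$.

The part of $Q$ where $5\ell/8<\sigma<7\ell/8$ has volume at least $c\ell$. Every dyadic cube in $Q$ of side $\delta\le\ell/8$ that meets this part lies in $S_\ell$. Since $(\ell/k)^{1/d}\le\ell$, we can choose a dyadic length $\delta_\ell$ with

$$c(\ell/k)^{1/d}\le\delta_\ell\le\ell/8$$

such that $S_\ell$ contains at least $2k$ dyadic cubes of that side. In each sparse strip, select $k$ of them with no inspected point in their interior.

Fix a smooth function $\chi\ge0$, not identically zero, with compact support in $(0,1)^d$ and $|\partial_i^2\chi|\le d^{-2}$ for all $i$. On a selected cube $v+[0,\delta_\ell]^d$ put

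$$b(x)=\kappa a_\ell(\delta_\ell/\ell)^2\,\chi\big((x-v)/\delta_\ell\big),$$

and put $b=0$ elsewhere. By (9), both $g_0+b$ and $g_0-b$ satisfy Condition 2.

Since $a_\ell(\delta_\ell/\ell)^2\le\delta_\ell^\alpha$, each bump satisfies (4) with constant $C\kappa$. The supports are disjoint, so $b$ does so with at most twice that constant. For $\kappa$ small enough, independently of $n$, the densities $\exp(g_0)$ and $\exp(g_0\pm b)$ all belong to $\mathcal F(\alpha,\Lambda)$.

These three densities agree near every inspected point, so the procedure returns the same $h$ and $s$ for them. Then $h\ge\exp(g_0+b)$ and $s\le\exp(g_0-b)$. As $0\le g_0\le C$, it follows that

$$\rho-1\ge c\int b\ge c\sum_{S_\ell\text{ sparse}}k\,a_\ell\,\ell^{-2}\delta_\ell^{d+2}\ge c\,k^{-2/d}\sum_{S_\ell\text{ sparse}}a_\ell\,\ell^{2/d-1}.$$

In the four cases of (5), the right-hand side is at least a constant times

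$$n^{-2/d},\qquad n^{-1}\log n,\qquad n^{-2/d}(\log n)^{1+2/d},\qquad n^{-(1+\alpha)/(d-1)},$$

respectively. For $n=\lfloor c'n_{d,\alpha}(\varepsilon)\rfloor$, with a small constant $c'$ and sufficiently small $\varepsilon$, this gives $\rho>1+\varepsilon$, a contradiction. □

### 2.4 Starting Boxes

Suppose that $g$ is three times continuously differentiable near $D$, and that for each $i$ the functions $\partial_i^2g$ and $\partial_i^3g$ have no common zero in $D$. Then all sufficiently small starting boxes satisfy Condition 2. Indeed, by compactness, on each enlargement and for each $i$ one of the two derivatives has constant sign.

For $d=1$, take a bounded interval of the kind used by Botts et al, with finite slopes at its ends. Continuing $g$ by its two end tangents gives Conditions 1 and 2. Theorem 3 then gives a setup cost of $O(\varepsilon^{-1/2})$ on this interval, and no further derivative is needed.

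For $d\ge2$, an inflection surface may fold, so that some lines cross it twice within an arbitrarily small box. This case can be treated when $g$ is a sum of simpler terms. The idea of bounding terms separately is taken from Görür and Teh (2011), who add a concave and a convex function of one variable.

**Corollary 1** *Let $g=g_1+\dots+g_m$, where each $g_j$ can be evaluated and $\exp(g_j)\in\mathcal F(\alpha,\Lambda)$. Replace $M_I$ by $\sum_jM_I(g_j)$. Then the conclusions of Theorems 1 and 3 hold for $f=\exp(g)$, with $C$ depending also on $m$.*

*Proof* Interpolation is linear, so the bounds of Theorem 1 can be added. Moreover $E_I\le m\sum_jE_I(g_j)$. A cube with $|I|E_I\ge\tau$ thus has $|I|E_I(g_j)\ge\tau/m^2$ for some $j$. Hence the bound of Lemma 2 remains valid, and the proof of Theorem 3 is unchanged. □

## 3 The Algorithm

Table 1 combines the setup with the generator. Steps 4 and 5 produce a vector with density proportional to the hat (2), because $\lambda_v$ is a product of linear factors that vanish at the corner opposite to $v$. The output therefore has exactly the required distribution.

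**Table 1** Rejection with inflection surfaces, $T=\log$

> **Input:** Density $f$; starting boxes satisfying Conditions 1 and 2; tolerance $\varepsilon>0$.
>
> **Output:** Random vector $X$ with density proportional to $f$ on $D$.
>
> *Setup*
> 1. For each starting box, evaluate $f$ on the stencil and compute $M_I$ and the quantities $A_I$, $B_I$ in (3).
> 2. Put $A=\sum A_I$ and $B=\sum B_I$. If $A\le(1+\varepsilon)B$, go to Step 4.
> 3. With $n$ the current number of boxes, split every box with $A_I-B_I\ge(A-B)/n$ into $2^d$ congruent boxes. Treat these as in Step 1 and go to Step 2.
>
> *Generation*
>
> 4. Draw a box $I$ and a corner $v$ of $I$ with probability proportional to $|I|\exp(\gamma_dM_I)f(v)$. Let $\bar v$ be the opposite corner.
> 5. Draw independent uniform numbers $U,U_1,\dots,U_d$ on $(0,1)$ and put $X_i=\bar v_i+(v_i-\bar v_i)\sqrt{U_i}$.
> 6. If $Uh(X)\le s(X)$, return $X$.
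> 7. If $Uh(X)\le f(X)$, return $X$. Otherwise go to Step 4.

After the setup, one vector costs on average at most $1+\varepsilon$ trials and at most $\varepsilon$ evaluations of $f$.

*Remark 2* Theorem 1 does not depend on the choice of $T$. If $T^{-1}$ is convex and the numbers $T^{-1}(g(v)+\gamma_dM_I)$ are defined at all corners, their multilinear interpolant is again a hat. Theorems 3 and 4 have been proved here only for $T=\log$.

## 4 Examples

We verify the conditions for some families of densities restricted to bounded domains. No numerical experiments are reported.

### 4.1 A Generalized Inverse Gaussian Coordinate

For $x\in\mathbb R^{d-1}$ and $w>0$ let

$$f(x,w)=w^{\lambda-1}\exp\big(-a(x)\,w-b(x)/w\big),\qquad\lambda<1,$$

where $a$ and $b$ are positive, continuous, and convex in each coordinate. Such densities arise in normal scale mixtures. The log-density is concave in each $x_i$, and

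$$\partial_w^2g=\frac{(1-\lambda)w-2b(x)}{w^3}$$

changes sign once, on the surface $w=2b(x)/(1-\lambda)$. Every box whose enlargement lies in $\{w>0\}$ is thus a valid starting box. The functions $a$ and $b$ need not be differentiable, and the algorithm never has to locate the surface.

### 4.2 Robust Regression and Polynomial Log-Densities

In linear regression with Student errors, the log-likelihood of the coefficient vector $x$ is $\sum_j\varphi(y_j-z_j^{\top}x)$ up to a constant, where

$$\varphi(t)=-\tfrac{\nu+1}2\log(1+t^2/\nu).$$

It can have many modes, and many inflection points on one line. However, $\varphi(t)=\varphi(t_+)+\varphi(t_-)$, and $t\mapsto\varphi(t_+)$ is concave up to $\sqrt\nu$ and convex afterwards. Each of the resulting terms has at most one inflection point on every line. Corollary 1 therefore applies with arbitrary starting boxes, also after adding a finite concave log-prior. All terms are locally Lipschitz, so $O(\varepsilon^{-d/2})$ evaluation points suffice.

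The same conclusion holds for every polynomial log-density, because a monomial has at most one inflection point on each axis-parallel line.

## 5 Conclusions

For a positive continuous density, one inflection point of unknown position on each axis-parallel line of an enlarged box permits the construction of a hat and a squeeze from density values alone. Two inflection points in general do not. For the logarithmic transformation, adaptive bisection reaches a prescribed ratio $\rho$ with the optimal worst-case order of evaluations on every class $\mathcal F(\alpha,\Lambda)$.

The stencil size and the constant $\gamma_d$ grow exponentially with $d$, so the method is meant for small dimensions. We do not know whether $\gamma_d$ can be reduced substantially. Unbounded domains, zeros and poles are not covered by the theorems and need separate hats.
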